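# Local Search in the Inclusion Neighbourhood Can Take $2^{(1/2-o(1))n^2}$ Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený showed that every move from an equivalence class of Bayesian networks to an inclusion neighbour is described by a pair $([a,b],C)$. Over $n$ nodes there are only $n(n-1)2^{n-3}$ such pairs, and each determines the change of the quality criterion up to sign. This paper shows that neither this fact nor a small neighbourhood keeps the search short.

For every large $n$, a binary database with $2^{7n^2}$ rows and a starting class with $O(n)$ edges are constructed. Every sequence of BIC-improving moves from that class to a local maximum has at least $2^{n^2/2-O(n^{3/2})}$ moves, although each class on the way has at most $2n(n-1)$ neighbours. The same lower bound holds for steepest ascent from the empty graph. The constant $1/2$ is optimal, because there are at most $2^{n^2/2+O(n\log n)}$ classes. With at most $d$ parents per node, where $d$ is fixed and exceeds an absolute constant, the bound is $n^{(d-O(1))n}$, against at most $n^{dn}$ classes.

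*Key words:* learning Bayesian networks, inclusion neighbourhood, local search, lower bound.

## 1 Motivation

### 1.1 Local Search and Labels of Moves

A common way to learn a Bayesian network is to move from an equivalence class to a better inclusion neighbour until none exists [2,11]. The cost depends on the work needed for one move and on the number of moves.

The first factor is well understood. Studený [16] proved that each neighbour is uniquely described by a pair $([a,b],C)$, called here the *label* of the move. He also showed that the sets $C$ available for a given $[a,b]$ form one or two *tufts*, which can be read from the essential graph. Later work made it faster to list and update moves [10,14] and reduced the number of moves that have to be scored [3].

Labels suggest that the second factor might be controlled too. The change in the criterion depends only on the label and the direction of a move, so a search uses each label in one direction only. If a label could be reused only $2^{O(n)}$ times, every search would stop after $2^{O(n)}$ moves. This is the least one would expect from a local method, since dynamic programming finds a *global* maximum with $2^n n^{O(1)}$ operations on the local scores [15]. The topic of this paper is whether such a bound exists.

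### 1.2 Earlier Lower Bounds

Long improving sequences go back to Klee and Minty [8]. Schäffer and Yannakakis [13] gave natural Boolean problems in which all improving sequences from some start to a local optimum are exponentially long. Horn, Goldberg and Deb [7] built long paths without shortcuts in the Boolean cube. Cohen, Cooper, Kaznatcheev and Wallace [4] made steepest ascent run a counter. For Bayesian networks, Ordyniak and Szeider [12] proved parameterized hardness of searching larger neighbourhoods.

Such constructions do not answer the question. A translation of a Boolean problem which stores a bounded number of bits per node has only $2^{O(n)}$ states. A node can store many bits in its parent set, but it cannot return to an earlier parent set by improving moves of its own. Section 3.1 shows that this obstacle does give a bound $2^{O(n)}$ when equivalence is not used.

### 1.3 Length of the Search

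It is shown here that, on the logarithmic scale, the trivial bound by the number of equivalence classes is asymptotically attained. From a sparse starting class this holds for every rule of choosing an improving neighbour. From the empty graph it is proved for steepest ascent.

The construction is a counter in which almost every node stores a digit in its parent set. Reversals of covered arrows, which do not change the class, transfer score between nodes and so allow digits to be reset. Acyclicity is used to read the digits and to keep nodes from running ahead. Counters and paths without shortcuts are borrowed from [4,7]. The synchronization and its analysis use ideas of Hoare [6] and Lamport [9].

Section 2 recalls basic facts, Section 3 states the results, and Section 4 derives them from three propositions. These are proved in the Appendix.

## 2 Basic Concepts

### 2.1 Networks and Their Neighbours

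A *network* is an acyclic directed graph over a set $N$ of $n$ nodes, and a *class* is a Markov equivalence class of networks. An arrow $u\to v$ is *covered* if $pa(v)=pa(u)\cup\{u\}$. The following known facts will be used.

- **(F1)** Reversing a covered arrow gives an equivalent network. Any two equivalent networks are joined by such reversals [1].
- **(F2)** Two classes are inclusion neighbours iff a member of one is obtained from a member of the other by adding one arrow ([2]; Lemma 2.1 in [16]).
- **(F3)** If the added arrow is $a\to b$ and $C$ is the set of the other parents of $b$, the move in either direction has the label $([a,b],C)$, with $[a,b]$ unordered. Two additions, or two removals, from the same class lead to the same neighbour iff their labels coincide (Propositions 3.1 and 4.1 in [16]).

One more observation is needed.

- **(F4)** Reversing a covered arrow $u\to v$ does not change the descendants of any third node.

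Indeed, a directed path from a third node which uses the arrow enters $u$ from a node that is also a parent of $v$.

### 2.2 Quality Criteria and Ascents

Given a real function $f$ on the subsets of $N$ with $f(\emptyset)=0$, put
$$\lambda_v(P)=f(P\cup\{v\})-f(P),\qquad Q_f(G)=\sum_{v\in N}\lambda_v(pa_G(v)).$$
By (F1), $Q_f$ is constant on classes. The *gain* of an addition with the label $([a,b],C)$ is
$$f(C\cup\{a,b\})-f(C\cup\{a\})-f(C\cup\{b\})+f(C),$$
and the removal has the opposite gain.

For a database of $m$ rows of binary values, $\mathrm{BIC}(G)$ is the maximized log-likelihood minus $\frac12\ln m\sum_v2^{|pa_G(v)|}$.

An *ascent* is a sequence of moves to inclusion neighbours, each with a positive gain. It is *complete* if it ends in a class without a better neighbour. It is *steepest* if each move has the greatest available gain.

## 3 Length of Ascents

### 3.1 Search without Equivalence

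**Proposition 3.1** *Consider a sequence of individual networks, each obtained from the preceding one by adding or removing an arrow, along which $Q_f$ strictly increases. It has fewer than $n2^{n-1}$ moves and uses each label at most twice.*

**Proof:** A move raises one term $\lambda_v$ and leaves the others unchanged. Hence no node returns to an earlier parent set. The label $([a,b],C)$ can thus be used at most once by $a$ and at most once by $b$. $\square$

### 3.2 Search in the Inclusion Neighbourhood

**Theorem 3.1** *There is an absolute constant $\gamma$ such that, for every sufficiently large $n$, there exist a binary database with $2^{7n^2}$ rows and a class $\mathcal S$ with at most $\gamma n$ edges for which BIC has the following properties.*

(i) *Every complete ascent from $\mathcal S$ has at least $2^{n^2/2-\gamma n^{3/2}}$ moves.*

(ii) *Every complete steepest ascent from the empty graph passes through $\mathcal S$, and reaches it by additions only.*

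(iii) *In every class reached by an ascent from $\mathcal S$, the undirected edges of the essential graph are pairwise disjoint, and there are at most $2n(n-1)$ inclusion neighbours.*

**Theorem 3.2** *The constant $\gamma$ can be chosen so that the following also holds. For every integer $d>\gamma$ and every $n\ge n_0(d)$, there exist a database and a class as in Theorem 3.1, with the bound in (i) replaced by $n^{(d-\gamma)n}$, such that no node has more than $d$ parents in any network on the ascents in (i) and (ii).*

The proofs are in Section 4.3. There are at most $n!\,2^{\binom n2}$ networks, and at most $n^{dn}$ networks with at most $d$ parents per node. An ascent never repeats a class. Thus Theorem 3.1 has the optimal leading term in the exponent, and Theorem 3.2 is optimal up to the additive constant $\gamma$. Dividing by the number of labels answers the question of Section 1.1.

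**Corollary 3.1** *In the worst case over binary databases, steepest ascent of BIC from the empty graph makes $2^{(1/2+o(1))n^2}$ moves, and a single label can be used $2^{(1/2-o(1))n^2}$ times.*

**Remark 3.1** Every class has at least $\binom n2$ neighbours [16]. The neighbourhoods in (iii) are therefore within a factor of four of the smallest possible ones. Each node has at most two parent sets in such a class, so each tuft contains at most two sets.

**Remark 3.2** Greedy equivalence search with one forward and one backward phase [2] makes at most $n(n-1)$ moves, but it need not end in a local maximum. If the two phases are repeated until nothing changes, the lower bounds apply. Indeed, by (ii) the first forward phase passes through $\mathcal S$.

## 4 The Construction

### 4.1 Systems of Automata

**Example 4.1** Suppose that $pa(u)=P$ and $pa(v)=P\cup\{u\}$, and let $g_1$ be the gain of the addition labelled $([u,v],P)$. Reversing the arrow raises the term of $u$ by $g_1$ and lowers that of $v$ by $g_1$. Let both nodes then move to another set $P'$, where the corresponding gain is $g_2$, and reverse the arrow back. The two reversals transfer the amount $g_1-g_2$ from $v$ to $u$. This amount may have either sign even if $g_1,g_2>0$.

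Such a double reversal will implement a *meeting* in the following model.

**Definition 4.1** A *system* over $V\subseteq N$ gives each $v\in V$ its own finite set of *states*, one of them initial. Each state $s$ of $v$ has a parent set $A(s)\subseteq V\setminus\{v\}$. There are two kinds of *transitions*:

- a *step* $s\to s'$ of one node, where $A(s)$ and $A(s')$ differ in at most one element;
- a *meeting* $(s,t)\to(s',t')$ of a *host* $u$ and a *guest* $v$, where $A(s')=A(s)$ and $A(t')=A(t)=A(s)\cup\{u\}$.

If several transitions leave a state, they must be steps adding different parents. An initial state is never entered, and it is left by one step which does not change the parent set.

A *configuration* assigns a state to each node and thereby defines a graph. The initial graph must be acyclic. A transition is *enabled* if its nodes are in its source states and the resulting graph is acyclic. A *run* is a sequence of enabled transitions from the initial configuration. It is *maximal* if no transition is enabled at its end.

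A system is *admissible* if it satisfies three conditions.

- **(S1)** At most $n^4$ states have the same parent set, and at most 15 transitions enter or leave any state.
- **(S2)** In every run, whenever a node is in the source or target state of a meeting which it hosts, it is a parent of the guest.
- **(S3)** There is an integer function $\varphi$ on states, with $|\varphi|\le2^{n^2}$, whose sum over the nodes is raised by 1 in every step and by 2 in every meeting.

**Proposition 4.1** *There is an absolute integer constant $\gamma_1$ with the following property. Let $n$ be large, and let an admissible system over $V$ with $|N\setminus V|\ge\gamma_1\sqrt n$ be given. Then there exist an integer function $f$ with $|f|\le2^{2n^2}$, and a class $\mathcal S$ with at most $\gamma_1n$ more edges than the initial graph, such that for $Q_f$:*

(a) *every complete ascent from $\mathcal S$ has at least as many moves as some maximal run has steps;*

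(b) *statements (ii) and (iii) of Theorem 3.1 hold;*

(c) *in every class on an ascent from $\mathcal S$, or on a steepest ascent from the empty graph, no move has gain zero and no node has more than $\gamma_1+\max_s|A(s)|$ parents.*

The proof is given in Sections A.1 and A.2.

### 4.2 A Counter

Let nodes $r_1,\dots,r_R$, called *registers*, be divided into $L$ consecutive *layers* of size $\ell$. Let $U_i$ be the union of the layers preceding that of $r_i$. A *dial* for $r_i$ is a cyclic list of $M_i$ distinct subsets of $U_i$, starting with $\emptyset$, in which consecutive sets differ in one element. The trivial dial with $M_i=1$ is allowed.

**Proposition 4.2** *Let $n$ be large and $L(\ell+8)+15\le n$. For any dials there is an admissible system with $L(\ell+8)+15$ nodes in which every maximal run has at least $\prod_iM_i$ steps. Its initial graph has $O(n)$ arrows. If the sets on the dials have at most $D$ elements, then $|A(s)|\le\max(\ell,D)+9$ for every state $s$.*

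The proof is given in Section A.3.

### 4.3 Passing to a Database

**Proposition 4.3** *Let $n$ be large and let $f$ be an integer function with $f(\emptyset)=0$ and $|f|\le2^{2n^2}$. There exist a binary database with $2^{7n^2}$ rows and $\varepsilon>0$ such that the BIC gain of every move differs from $\varepsilon$ times its $Q_f$ gain by less than $\varepsilon/2$.*

The proof is given in Section A.4. Since the gains of $Q_f$ are integers, BIC preserves the sign of every non-zero gain and every strict inequality between gains. Together with (c), this shows that the conclusions of Proposition 4.1 hold for BIC as well.

**Proof of Theorems 3.1 and 3.2:** Put $L=\lfloor(n-\gamma_1\sqrt n-15)/(\ell+8)\rfloor$. By the three propositions, it remains to choose $\ell$ and the dials.

For Theorem 3.1 take $\ell=\lceil\sqrt n\rceil$, so that $R=n-O(\sqrt n)$. Let each dial be the cyclic reflected Gray code of all subsets of $U_i$. Then
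$$\log_2\prod_iM_i=\sum_i|U_i|=\frac{R(R-\ell)}2=\frac{n^2}2-O(n^{3/2}).$$

For Theorem 3.2 take $\ell=d-\gamma_1-10$. The first two layers get trivial dials. For a register $r_i$ in layer $j\ge3$, choose $z\in U_i$ and $\ell$ disjoint subsets of $U_i\setminus\{z\}$, each of size $j-2$. List their $(j-2)^\ell$ transversals in reflected Gray order, so that consecutive ones differ in one choice. Insert between consecutive transversals their union. Precede the list by a chain from $\emptyset$. Close it by adding $z$, removing the other elements one at a time, and removing $z$.

These sets are distinct and have at most $\ell+1$ elements, so no node gets more than $d$ parents. Moreover, for large $n$,
$$\prod_iM_i\ \ge\ \big((L-2)!\big)^{\ell^2}=n^{(1-o(1))\,n\ell^2/(\ell+8)}\ \ge\ n^{(\ell-8)n}.\qquad\square$$

## 5 Conclusions

The description of inclusion neighbours by labels and tufts makes a single move efficient. In the worst case it cannot be complemented by a bound on the number of moves that improves the leading exponent of exhaustive enumeration. This remains so when all tufts have at most two sets. The database is specified by $2^n$ counts of $O(n^2)$ bits, so the number of moves is superpolynomial even in the size of that table and in the cost of exact maximization.

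These are worst-case results for specially designed binary data. They say nothing about typical data. They also do not cover searches which reverse non-covered arrows in a single move or accept worse neighbours. It remains open whether *every* complete ascent from the empty graph can be equally long, and whether an analogous bound holds for Gaussian data.

## A Appendix

### A.1 Encoding of a System

Nodes of $V$ are called *active*, and those of $W=N\setminus V$ *control* nodes. The *word* of a set $S\subseteq N$ is $S\cap W$.

**Stations and routes.** Every state $s$ is a *station* with *base* $A(s)$. Every step $s\to s'$ gives its node a *route* from $s$ to $s'$ with base $A(s')$. A meeting $(s,t)\to(s',t')$ gives two new stations $\sigma_1,\sigma_2$, called *sites*, with base $A=A(s)$. It also gives six routes with the following bases.

| | from $s$ or $t$ to $\sigma_1$ | from $\sigma_1$ to $\sigma_2$ | from $\sigma_2$ to $s'$ or $t'$ |
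|---|---|---|---|
| host $u$ | $A$ | $A\cup\{v\}$ | $A$ |
| guest $v$ | $A\cup\{u\}$ | $A$ | $A\cup\{u\}$ |

By (S1), each route can be given an *index* in $\{1,\dots,29\}$ so that routes with a common station have different indices.

**Codes.** The *type* of a station or route records whether it is an initial state, another state, a site or a route, and the node or nodes it belongs to. For a site it also records which node uses which index. There are $O(n^2)$ types.

By (S1), $O(n^5)$ objects share a base. Number the objects greedily, using $O(n^8)$ numbers, so that distinct objects whose bases differ in at most three elements get different numbers. The *colour* of an object is its type together with its number. For large $n$ there are at most $n^{11}$ colours.

Write each colour with 22 digits in base $\lceil\sqrt n\rceil$ and append their sum modulo the base. Reserve in $W$ a node $o$ and disjoint blocks $W_0,\dots,W_{29}$, each consisting of $k=23$ rows of $\lceil\sqrt n\rceil$ nodes. In any block, a colour selects one node from each row; this set is its *code*. Distinct codes differ in at least two rows, so any $k-1$ elements of a code determine it. A station $\sigma$ uses its code $Z(\sigma)$ in $W_0$. A route with index $j$ uses its code in $W_j$.

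**Positions.** Consider a route from $\sigma$ to $\sigma'$ with base $B$ and code $Y$. It is realized by a sequence of sets. Start with $\{o\}\cup B\cup Z(\sigma)$, add $Y$, switch the elements of $Z(\sigma)\,\triangle\,Z(\sigma')$, and remove $Y$, always changing one element at a time. This takes at most $4k$ changes. Since $Z(\sigma)\ne Z(\sigma')$, non-consecutive sets of the sequence differ in at least two elements.

For a state $s$ put $P(s)=\{o\}\cup Z(s)\cup A(s)$, and define $P(\sigma)$ for a site in the same way from its base. The *entry* of a node with initial state $s_0$ is a chain from $\emptyset$ to $P(s_0)$ which adds first $o$, then $Z(s_0)$, then $A(s_0)$, one element at a time.

The *positions* of $v$ are the sets $P(s)$ for its states and the sets on its routes and entry. A *link* leads from each set on a route or entry to the next one. If a step $s\to s'$ changes the parent set, a link also leads from $P(s)$ to the first set of its route. At a site $\sigma$ each of the two nodes has two positions, $P(\sigma)$ with and without the partner. These are not joined by a link.

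Call a position *early* if it lies on an entry and contains no full code.

**Lemma A.1**

(a) *The listed positions of a node coincide only where routes or the entry start or end at the same $P(s)$. Two of them differ in exactly one element only if they are joined by a link or are the two positions at a site.*

(b) *Suppose that positions of different nodes have the same word $K$. Then either all positions with word $K$ are early, and hence equal to $K$, or they all lie at sites of one pair of nodes.*

**Proof:** (a) Let positions $P,P'$ of $v$ differ in at most one element.

If one contains the full code of its route, the other contains at least $k-1$ elements of it. Their routes have the same colour and bases differing in at most one element, so they coincide. The claim holds within a route.

Suppose next that neither contains a route code and neither is early. Both meet $W_0$ in the code of a station, and these codes must agree. The two stations either have bases differing in at most three elements, or both have the type of the initial state of $v$. Hence they coincide. There are three cases.

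- Both positions meet $W_1\cup\dots\cup W_{29}$. Then they meet the same block, so they lie on the same route.
- Exactly one does. Then they have the same active elements, so the other is the end of its route.
- Neither does. Then they are the two positions at a site, or lie on the entry, or are among $P(s)$ and the first sets of the routes leaving $s$. Two such first sets differ in two elements, by Definition 4.1.

Finally, if $P$ is early and $P'$ is not, then $P'$ is obtained by completing a code from $k-1$ elements of $Z(s_0)$. So $P'$ is the next set on the entry.

(b) A word containing a route code determines the node through the type. The same holds for a word containing a station code and a part of some $W_j$, $j\ge1$, and for the word of a state. The word of a site determines the pair of nodes. Only early positions remain. $\square$

**Weights.** Put $\beta=4k+1$. Give the position $P(s)$ of $v$ the weight $\omega_v(P(s))=3\beta\varphi(s)$. Let weights increase by positive integers along all links:

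- by $4\beta$ on each link of an entry;
- by $3\beta$ in total along the links of a step;
- by $\beta$ in total along each route of a meeting.

For a meeting, choose integers $g_1,g_2\ge1$, one of them equal to 1, with $g_1-g_2=3\beta(\varphi(s')-\varphi(s)-1)$. For both nodes, let the position at $\sigma_i$ with the partner weigh $g_i$ more than the one without.

The total changes for the host and the guest are $3\beta+g_1-g_2$ and $3\beta-g_1+g_2$. By (S3) these agree with the weights of the states. Finally, add a common constant so that the least weight is 1.

**The criterion.** For each position $P$ of $v$, other than a site position containing the partner, put $\psi(P\cup\{v\})=\omega_v(P)$. For a site $\sigma_i$ of $u$ and $v$, with $P=P(\sigma_i)$, put
$$\psi(P\cup\{u,v\})=\omega_u(P)+\omega_v(P)+g_i .$$
Put $\psi=0$ elsewhere. By Lemma A.1 these prescriptions do not conflict. Let $\Lambda=\max\psi$, let $own(K)$ be the set of nodes having a position with word $K$, and define
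$$f(S)=\Lambda\,|S\cap own(S\cap W)|+\psi(S)-10\Lambda\binom{|S\cap W|}2 .$$
Then $|f|\le2^{2n^2}$ for large $n$.

**Lemma A.2** *Let $v$ be active. If $P$ is a position of $v$, then $\lambda_v(P)=\Lambda+\omega_v(P)$. Otherwise $|\lambda_v(P)|\le\Lambda$.*

**Proof:** Let $K$ be the word of $P$. If $v\notin own(K)$, then $\lambda_v(P)=\psi(P\cup\{v\})-\psi(P)$, and the claim is clear. Otherwise $\lambda_v(P)=\Lambda+\psi(P\cup\{v\})-\psi(P)$.

By Lemma A.1(b), $\psi(P\cup\{v\})\ne0$ only if $P$ is a position of $v$. This settles the non-positions. Every set with word $K$ and $\psi\ne0$ contains a node of $own(K)$. A position contains such a node only if it is a site position with the partner, in which case the formula follows from the choice of $g_i$. For all other positions $\psi(P)=0$. $\square$

### A.2 Proof of Proposition 4.1

Let $G_0$ be the network in which every active node has the parent set $P(s_0)$ of its initial state and control nodes have no parents. Let $\mathcal S$ be its class.

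A *slide* moves one node along a link, provided that the result is acyclic. Slides within a route are always possible, because they only concern parents which are sources. A *flip* is possible when the host and the guest are at the ends of their routes into the same site. It reverses the covered arrow between them, which puts both at the starts of their outgoing routes. A network is *regular* if it is obtained from $G_0$ by a sequence of slides and flips, called a *history*.

**I. A history defines a run.** Record a step at its first slide and a meeting at its first flip. The graph of the recorded configuration is the induced graph on $V$, except that the arrow is reversed in each pair that is between its two flips. These pairs are disjoint, and their arrows are covered in the induced graph. By (F4), the first slide of a step is possible from $P(s)$ iff the step is enabled. Hence the recorded transitions form a run.

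It follows that *a node standing at a site without its partner is a parent of that partner.* For the guest this holds because the pair is then between its flips. The host is then not between flips, and its recorded state is the source or the target of the meeting, so (S2) applies.

**II. Classes of regular networks.** In a regular network no arrow from a control node is covered. The ends of any other covered arrow have parent sets with the same word. By Lemma A.1(b) they stand at sites. These sites have the same colour and base, so they coincide. Reversing the arrow is therefore either a flip or the inverse of one.

In the latter case, that flip is the last operation of the history involving either node. By (F4) it can be deleted from the history. Thus, by (F1), every network equivalent to a regular one is regular and has a history with the same number of slides.

Moreover, the covered arrows are disjoint, and reversing one creates no covered arrow on another pair. Hence the undirected edges of the essential graph are disjoint and each node has at most two parent sets in the class. By (F2) there are at most $2n(n-1)$ neighbours.

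**III. Improving moves are exactly the slides.** Consider a change of one parent set in a regular network.

An active node loses by moving to a non-position, by following a link backwards, and by dropping its partner at a site. Adding the partner at a site is impossible by Part I. By Lemma A.1(a), only slides remain, and these gain.

Giving a control node $w$ a parent $a$ has the label $([a,w],\emptyset)$. If $a\in W$, the gain is $-10\Lambda$. If $a\in V$, then $w\ne o$ because $o$ is already adjacent to $a$, and the gain is $\lambda_a(\{w\})-\lambda_a(\emptyset)<0$.

Consequently, an ascent from $\mathcal S$ with $p$ moves ends in the class of a regular network having a history with $p$ slides.

**IV. A complete ascent gives a maximal run.** At its end no slide is possible. No flip is possible either, since a slide could follow it. So every active node stands at some $P(s)$ or at the end of a route into a site, and no pair is between its flips. An enabled step would permit a slide, and an enabled meeting would permit a slide or a flip. Hence the recorded run is maximal. It has at most $p$ steps, which proves (a).

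**V. The start from the empty graph.** Let $H\ne G_0$ be a network in which all active nodes are on their entries and control nodes have no parents. The empty graph is of this form. As $H$ is a subgraph of $G_0$, some entry link can be followed, with gain $4\beta$.

The covered arrows of $H$ are the arrows $o\to v$ with $pa_H(v)=\{o\}$. After one of them is reversed, it is the only covered arrow. So the class consists of $H$ and these networks $H^v$.

In $H^v$ the node $o$ loses $4\beta$ by dropping $v$. If it adds an active node $a$, the gain is
$$\lambda_a(\{o,v\})-\lambda_a(\{v\})=\omega_v(\emptyset)-\omega_v(\{o\})=-4\beta .$$
If it adds a control node $a$, the gain is
$$-10\Lambda+\lambda_v(\{o,a\})-\lambda_v(\{a\})-\lambda_v(\{o\})+\lambda_v(\emptyset)<0,$$
because $-\Lambda\le\lambda_v\le2\Lambda$.

All other moves from $H$ or $H^v$ are evaluated as in Part III. Each either has the label of the next link on some entry, or is the first slide from some $P(s_0)$ and gains between $1$ and $3\beta$, or loses. By (F3), a steepest move therefore leads to the class obtained from $H$ by following an entry link. This continues until $G_0$ is reached, which completes (b).

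No gain computed above is zero. A position has at most $3k+1$ control elements and at most $1+\max_s|A(s)|$ active ones. This gives (c) and the bound on the number of edges of $\mathcal S$. $\square$

### A.3 Proof of Proposition 4.2

**Nodes.** The *workers* are the registers and a *courier* $c$. They form $L+1$ *groups*: the layers and $\{c\}$. Each group has four *helpers* $x_0,x_1,y_0,y_1$, and there are two further helpers $e_0,e_1$. Each helper $h$ has a *go-between* $h'$, and the courier has a go-between $c'$. The last node is the *conductor* $\rho$. This makes $L(\ell+8)+15$ nodes.

The following arrows are permanent: from $\rho$ to every other node, from $h'$ to $h$ for every helper $h$, and from $c'$ to every worker. Initially there are also arrows $y_0\to w\to x_0$ between each worker $w$ and the helpers of its group.

**The script.** The system is defined by a periodic list of events. The phrases "$p$ takes $q$" and "$p$ drops $q$" denote the steps adding and removing $q$ as a parent of $p$. The phrase "$p$ awaits $q$" means that $p$ takes $q$ and then drops it. The symbol $meet(u,v)$ denotes a meeting with host $u$.

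For a helper or the courier $h$, define

> $sync(h)$: $meet(\rho,h')$; $h'$ takes, one at a time, the parents other than $\rho,h'$ which $h$ has at this point of the script; $meet(h',h)$; $h'$ drops them; $meet(\rho,h')$.

Workers act in *turns*. Before a turn of $w$ there are arrows $y\to w\to x$, where $(x,y)$ is alternately $(x_0,y_0)$ and $(x_1,y_1)$. Write $\bar x,\bar y$ for the other two helpers of the group. A turn consists of $open(w)$, some events of $w$, and $close(w)$:

> $open(w)$: $sync(\bar x)$; $\bar x$ takes $w$; $sync(\bar x)$; $sync(x)$; $x$ drops $w$; $sync(x)$; $w$ awaits $x$.
>
> $close(w)$: $w$ takes $\bar y$; $w$ drops $y$; $sync(y)$; $y$ awaits $w$; $sync(y)$.

A worker $u$ *sends* a bit $b$ to a worker $v$ as follows.

1. In a turn, $u$ takes $e_0$ and $e_1$.
2. For $j=0,1$: $sync(e_j)$; $e_j$ takes $v$; $sync(e_j)$.
3. In a turn, $u$ drops $e_b$. Then $e_b$ awaits $u$ and drops $v$.
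4. In a turn, $v$ awaits $e_b$ and stores $b$.
5. In a turn, $u$ drops $e_{1-b}$. Then $e_{1-b}$ awaits $u$ and drops $v$.
6. $sync(e_0)$; $sync(e_1)$.

The *data* of $r_i$ are its parents in $U_i$. They form a set on its dial, whose number in $\{0,\dots,M_i-1\}$ is the *digit* of $r_i$. The courier stores a *carry* bit, initially 1. An *exchange* with $r=r_i$ takes place when $r$ and $c$ have the same data and the same carry $\kappa$. Let $j$ be the digit.

1. In a turn, $c$ takes $r$.
2. $open(r)$; $open(c)$. Each of $r,c$ takes the current helper $y$ of the other. Then comes $meet(r,c)$, at which the courier's carry becomes $\lfloor(j+\kappa)/M_i\rfloor$. Each drops the helper it has just taken. In one step, $r$ advances its dial by $\kappa$ and forgets $\kappa$. For each $a\in U_i$, the courier drops $a$ if it is a parent. Then $close(r)$; $close(c)$.
3. In a turn, $c$ drops $r$.

One period of the script consists of the following parts.

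- A turn of $c$ containing $sync(c)$.
- For $i=1,\dots,R$: the courier sends its carry to $r_i$. For each $a\in U_i$, the register $r_i$ sends to $c$ whether $a$ belongs to its data; in its receiving turn, $c$ then takes $a$ if the bit is 1 and forgets the bit in the same step. The exchange with $r_i$ follows.
- A turn of $c$ containing the *reset*, a step which sets the carry to 1.
- An empty turn for each worker that has had an odd number of turns in the period.

An instruction whose condition fails is a step that does not change the parent set. Each node therefore follows a fixed cyclic program. Its state consists of its place in the program, its parent set and at most two stored bits.

Take as states and transitions those that occur when the script is repeated indefinitely, preceded by an initial step of each node. The state determines the next transition, except that the receiver in line 4 of a sending may take $e_0$ or $e_1$. At every meeting the parent sets are as required, and the state of either node determines that of the other. Finally, **delete the reset from the state with carry 1**.

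This is a system, and the bounds on parent sets and initial arrows are immediate from the script. A period has $O(n^3)$ events, so at most $n^4$ states share a parent set. The predecessor of a state is either initial, or has one of at most three parent sets and four values of the bits. At most two transitions leave a state. This gives (S1).

**I. The order of events.** Each await of $q$ by $p$ has a *signal*, namely the latest preceding event in which $q$ drops $p$. Let $\prec$ be the partial order on events generated by two rules: events sharing a node are ordered as in the script, and a signal precedes its await. It has the following properties.

- **(O1)** The events of $\rho$ and $h$ listed before a $sync(h)$ precede those of $\rho$ and $h$ listed after it.
- **(O2)** The events of $w$ in a turn follow the second $sync(\bar x)$ of its opening and precede the last event of its closing.

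In particular, a turn closed before another is opened precedes it entirely.

*In every run, each transition is the next event of the script for its nodes, and all its $\prec$-predecessors have been performed.*

This is proved by induction along the run. The two nodes of a meeting have performed its earlier occurrences together, so they are at the same occurrence. It remains to exclude an await before its signal and a wrong choice by a receiver.

For each await of $q$ by $p$, the arrow $p\to q$ is initial, or is created by an event preceding the previous event of $p$. By (O1) and (O2), this is seen from the following list.

- For $w$ awaiting $x$, it is created in the previous opening of $w$.
- For $y$ awaiting $w$, it is created in the previous closing of $w$.
- For $e_j$ awaiting $u$, it is created in line 1 of the sending.
- For $v$ awaiting $e_b$, it is created in line 2.

The arrow stays until the signal, and until then taking $q$ would close a cycle. Likewise, $v\to e_{1-b}$ is created in line 2 and removed only after the turn in line 5, which follows line 4. So the wrong choice is not enabled, and the claim is proved.

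Condition (S2) follows. The arrow from host to guest is permanent in all meetings except $meet(r,c)$. In that case it is present throughout the turn of $r$, by lines 1 and 3 of the exchange.

**II. No run stops early.** Consider the end of a maximal run, and let $\alpha$ be the first event of the script not performed. Its nodes are in its source states. Suppose that $\alpha$ is not the deleted reset. Then it must be a take that closes a cycle. No node is in the middle of an await, since its drop would be enabled.

Divide the script into sendings, exchanges and the remaining turns. All events of such a part lie, with respect to $\prec$, between its first and last event, and these involve $\rho$. So only the part containing $\alpha$ can be partly performed. Order the nodes as follows:
$$\rho,\ \text{all }y',\ \text{all }y,\ c',\ \text{layer }1,\ \dots,\ \text{layer }L,\ \text{all }x',\ \text{all }x .$$
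In a sending, replace the register concerned by the sequence $v,e_0',e_1',e_0,e_1,u$. In an exchange, replace it by $r,c$. Put any of $e_0',e_1',e_0,e_1,c$ not yet placed directly after $c'$, in this order.

All present arrows point forward, and so does every arrow added outside an await. Hence $\alpha$ begins an await of some $q$ by some $p$, and there is a directed path from $p$ to $q$.

No directed path joins two workers of the same group. Indeed, it would stay in the segment of their layer, where at most one register is incident with arrows inside the segment. Therefore the path from $p$ to $q$ uses one of the following arrows.

| await | arrows, one of which is needed |
|---|---|
| $w$ awaits $x$ | $w\to x$, $\ w\to x'$ |
| $y$ awaits $w$ | $y\to w$, $\ y\to c'$, or an arrow from $y$ taken before $meet(r,c)$ |
| $e_j$ awaits $u$ | $e_j\to u$ |
| $v$ awaits $e_b$ | $v\to e_b$, $\ v\to e_b'$ |

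Whenever one of these arrows is created before $\alpha$ in the script, it is also removed before $\alpha$, and that removal has been performed. Its next creation belongs to a later turn in the first two rows, and to a later sending in the last two. That creation follows $\alpha$ in $\prec$, so it has not been performed. Thus none of the arrows is present, a contradiction.

Every maximal run therefore performs all events listed before the first reset with carry 1. Each period adds one to the mixed-radix number formed by the digits. The carry survives to the reset for the first time in period number $\prod_iM_i$. This gives the bound on the number of steps.

**III. The function $\varphi$.** Put $\Pi_i=\prod_{j<i}M_j$. The *value* of a state of $r_i$ is $\Pi_i$ times its digit, where the digit is regarded as updated at the meeting. The value of a state of $c$ is its carry times a factor. This factor is $\Pi_1$ at the start and after a reset, and becomes $\Pi_{i+1}$ at the meeting with $r_i$. Other states have value zero. The reset raises the total value by 1, and all other transitions preserve it.

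Next, give an increment 1 to every instruction of every node's cyclic program, so that a meeting receives 2 in total. Let $T=O(n^3)$ be the sum of all increments. The pairs of nodes that meet form a tree; root it at $c$. Proceeding from the leaves, choose for each other node one meeting with its parent in the tree. At that meeting, subtract the node's current total from its own increment and add it to the increment of the parent. Finally, subtract $T$ from the increment of the reset.

The increments of each node now sum to zero around its program. Hence they are the differences of a function $\theta$ of the place, of polynomial size. Put $\varphi=\theta+T\cdot\text{value}$, and give each initial state one less than its successor. Every step, including the reset, raises the sum by 1, and every meeting raises it by 2. Since $\prod_iM_i\le2^{\binom n2}$, one has $|\varphi|\le2^{n^2}$ for large $n$. This is (S3). $\square$

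### A.4 Proof of Proposition 4.3

Write $f(S)=\sum_{\emptyset\ne T\subseteq S}g(T)$ by Möbius inversion, as in the characteristic imset representation of criteria [5]. Then $|g|\le2^{2n^2+n}$. Put
$$\varepsilon=2^{-3n^2},\qquad m=2^{7n^2},\qquad \tau_T=\sqrt{\frac{\ln m+2\varepsilon g(T)}m},\qquad \delta=2^n\sqrt{\frac{2\ln m}m}.$$
For $x\in\{-1,1\}^N$ let $\chi_T(x)=\prod_{i\in T}x_i$ and
$$p(x)=2^{-n}\Big(1+\sum_{T\ne\emptyset}\tau_T\chi_T(x)\Big).$$
Since $\sum_T\tau_T\le\delta=o(1)$, this is a probability distribution. Round the numbers $mp(x)$ up or down to integers with sum $m$, and take them as the counts of the database. The empirical distribution has the same form as $p$, with coefficients $\hat\tau_T$ satisfying $|\hat\tau_T-\tau_T|\le2^n/m$.

Its marginal on $S$ has density $1+h$ with respect to the uniform distribution, where $h=\sum_{\emptyset\ne T\subseteq S}\hat\tau_T\chi_T$ and $|h|\le2\delta$. The functions $\chi_T$ are orthonormal with mean zero. So the relative entropy of this marginal with respect to the uniform distribution is
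$$I(S)=\mathbb E\,[(1+h)\ln(1+h)]=\frac12\sum_{\emptyset\ne T\subseteq S}\hat\tau_T^{\,2}+O(\delta^3).$$
Put $F(S)=mI(S)-\frac12(2^{|S|}-1)\ln m$. Then, uniformly in $S$,
$$F(S)=\varepsilon f(S)+O\big(8^n(\ln m)^{3/2}m^{-1/2}\big)=\varepsilon f(S)+o(\varepsilon).$$

The maximized log-likelihood is $-m$ times the sum of the empirical conditional entropies of the nodes given their parents. Hence $\mathrm{BIC}(G)=Q_F(G)-mn\ln2$. A gain involves four values of $F$, and the claim follows. $\square$

**Remark A.1** For fixed $n$ the same argument works for any $\varepsilon>0$ if $m$ is large enough. At the price of a larger database, all moves of the long ascents can thus be given BIC gains above any prescribed threshold.
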